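# Linear Lower Bounds on the Competitive Ratio of Optimal Replanning in Online Multi-Agent Path Finding

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online Multi-Agent Path Finding (MAPF), where $m$ agents are revealed over time, may wait outside the graph, and disappear at their goals. A standard approach replans all agents optimally whenever new ones are revealed. The known lower bounds on its competitive ratio are 4/3 for flowtime and 3/2 for makespan. We raise both to $\Omega(m)$, a ratio that is achieved by simply routing one agent at a time. Every algorithm that replans optimally for makespan is $\Theta(m)$-competitive for makespan, and the lower bound holds on corridors with a single passing bay. Every algorithm that replans optimally for flowtime has flowtime ratio $\Omega(m)$ on a line with five vertices. Both bounds hold for all tie-breaking rules. For makespan, we also determine what is gained by planning suboptimally. If every plan must be within a factor $1+\varepsilon$ of the best plan available at that moment, where $0\le\varepsilon\le1$, and running time is unrestricted, then the best possible competitive ratio is $\Theta(\min\{m,\varepsilon^{-1/2}\})$.

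## 1 Introduction

Online Multi-Agent Path Finding (MAPF) (Švancara et al. 2019) asks for collision-free paths for agents that request passage through a shared region at unknown times. It arises at autonomous intersections (Dresner and Stone 2008) and in automated warehouses (Wurman, D'Andrea, and Mountz 2008). For example, a warehouse controller must decide whether a robot should enter a narrow aisle now or wait for the oncoming robots. A natural way to decide is to compute an optimal plan for all known robots and follow it until the next request.

Ma (2021) began the competitive analysis of this problem. He showed that the algorithm SEQUENCE, which routes the $m$ agents one by one, is $O(m)$-competitive. He also showed that optimal planning is asymptotically no better if earlier agents cannot be rerouted. With rerouting, he obtained only constant lower bounds, which leaves open whether optimal replanning is effective. We show that, in the worst case, it is not.

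### 1.1 Related Work

**Offline MAPF:** Stern et al. (2019) survey the variants of MAPF. Minimizing flowtime or makespan is NP-hard (Yu and LaValle 2013). Bentert et al. (2026) study the parameterized complexity of beating sequential routing when agents enter and leave the graph. Our makespan construction uses an idea from pebble motion, namely that the number of free vertices limits which agents can pass each other (Kornhauser, Miller, and Spirakis 1984).

**Online MAPF:** Švancara et al. (2019) introduced optimal replanning under the names *Replan All* and *snapshot optimality*. Morag et al. (2022) compare it experimentally with the offline optimum, and Tang et al. (2023) speed it up. The closest work is that of Ma (2021), who calls such algorithms *optimally-rational algorithms in PLAN-ALL*. He states upper bounds of $O(m)$ for them. His lower bounds of 4/3 and 3/2 use two agents and apply to the larger class of *rational* algorithms.

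**Other Online Problems:** For closed online dial-a-ride with a unit-capacity server, optimal replanning is 5/2-competitive for makespan (Ascheuer, Krumke, and Rambau 2000), in contrast to our result. The same paper uses waiting in proportion to the length of the plan, an idea that we borrow. Shmoys, Wein, and Williamson (1995) show that batching loses only a factor of 2 for makespan. Greedy rules can have unbounded waiting times in dial-a-ride (Hauptmeier, Krumke, and Rambau 2000) and in queueing systems (Harrison 1998). Our flowtime example is of this kind.

### 1.2 Assumptions and Contributions

We use the model of Ma (2021). Agents can wait outside the graph for any length of time, but once inside they can leave only at their goals. Algorithms replan at release times, know nothing about future agents, and have unrestricted running time.

Our first contribution is a lower bound of $\Omega(m)$ for every optimally-rational algorithm in PLAN-ALL, with respect to the objective that it optimizes. The instances are 4-neighbor grids (with obstacles, for makespan). They are fixed in advance, so neither careful nor random tie-breaking helps. The makespan bound is our main result. There, a simple batching rule is 2-competitive, so the linear loss is caused by the insistence on optimal plans.

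Our second contribution is a tight trade-off, for makespan, between the quality of the individual plans and the quality of the outcome. Every algorithm that always stays within a factor $1+\varepsilon$ of the best available plan has ratio $\Omega(\min\{m,\varepsilon^{-1/2}\})$. For $0\le\varepsilon\le1$, an algorithm that pauses briefly before each optimal plan attains this bound. Table 1 lists the results.

| Algorithms in PLAN-ALL | Objective | Lower bound of Ma (2021) | This paper |
|---|---|---|---|
| Every optimally-rational one | flowtime | 4/3 | $\Omega(m)$ [Thm. 5] |
| Every optimally-rational one | makespan | 3/2 | $\Theta(m)$ [Cor. 10] |
| Best $\varepsilon$-optimally-rational one, $0\le\varepsilon\le1$ | makespan | not studied | $\Theta(\min\{m,\varepsilon^{-1/2}\})$ [Cor. 11] |

*Table 1: Competitive ratios with rerouting.*

## 2 Online Multi-Agent Path Finding

An instance consists of a connected undirected graph and $m$ agents. Each agent has a *start vertex*, a different *goal vertex*, and a non-negative integer *release time*, at which it is revealed.

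An agent appears at its start vertex at an integer *starting time* that is no earlier than its release time. In each step, it then waits or traverses an edge. It is removed at its *arrival time*, when it reaches its goal. It occupies a vertex from its starting time up to, but not including, its arrival time. In particular, as in Ma (2021), it may arrive while another agent occupies its goal.

A *plan* assigns a path to each agent in a given set. It is *collision-free* if no two agents occupy the same vertex at the same time or traverse the same edge in opposite directions in the same step. We consider two objective functions:

1. The *flowtime* is the sum, over all agents, of the arrival time minus the release time.
2. The *makespan* is the largest arrival time.

**Definition 1 (Competitive Ratio).** An online algorithm is *$\alpha$-competitive* if there is a constant $\delta$ such that its cost on every instance is at most $\alpha\cdot\mathit{OPT}+\delta$. Here, $\mathit{OPT}$ is the smallest cost of a collision-free plan for all $m$ agents, and $\alpha$ may depend on $m$.

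## 3 Online MAPF Algorithms

### 3.1 Controllability

An algorithm in PLAN-ALL may reroute all agents at each release time $r$. Formally, it chooses a *continuation*, which is a collision-free plan for all revealed agents with two properties. Every agent that started before time $r$ keeps its path up to and including time $r$. Every other agent starts at time $r$ or later. The continuation is executed until the next release time, or to its end if there is none.

An agent is *inside* at time $r$ if it started before $r$ and has not arrived by $r$.

### 3.2 Optimal Rationality

**Definition 2 ($\varepsilon$-Optimal Rationality).** Let $\varepsilon\ge0$. An algorithm in PLAN-ALL is *$\varepsilon$-optimally-rational* for an objective function if, at every release time, its continuation costs at most $1+\varepsilon$ times as much as the cheapest continuation. It is *optimally-rational* if this holds with $\varepsilon=0$.

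The case $\varepsilon=0$ is Ma's notion. The general case covers replanning with any bounded-suboptimal solver of factor $1+\varepsilon$. A randomized algorithm must satisfy the definition in every run. We read $1/\varepsilon$ as $\infty$ if $\varepsilon=0$.

## 4 Competitive Ratio Upper Bounds

In this section, $T$ denotes the optimal offline makespan.

### 4.1 Batching

As a baseline, we apply the technique of Shmoys, Wein, and Williamson (1995). Whenever no batch is running and some revealed agents have not started, **BATCH** routes all of them as one batch in the shortest possible time. It belongs to PLAN-ALL because the next batch can be planned tentatively at each release time.

**Observation 3.** *BATCH is 2-competitive with respect to makespan.*

*Reason.* Let the last batch begin at time $t$. If no batch ends at time $t$, then all agents of the last batch are released at time $t$, and it ends by time $T$. Otherwise, the previous batch began at some time $t'$ and took at most $T$ steps. All agents of the last batch are released after $t'$, so it takes at most $T-t'$ steps and ends by time $2T$. ∎

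### 4.2 Nearly Optimal Replanning

At release time $r$, the algorithm **HESITATE**$(\varepsilon)$ computes any continuation with the smallest makespan, say $r+\nu$. It pauses for $\lfloor\varepsilon\nu\rfloor$ steps, during which no agent moves or starts, and then executes the continuation with this delay. It is thus $\varepsilon$-optimally-rational for makespan. Every optimally-rational algorithm for makespan is a version of HESITATE$(0)$.

**Theorem 4.** *For every $\varepsilon\ge0$, the makespan of HESITATE$(\varepsilon)$ is at most*
$$\Big(1+(1+\varepsilon)\min\big\{m,\;1+\sqrt{2/\varepsilon}\big\}\Big)\,T .$$

*Proof.* Let $\rho_1<\dots<\rho_K$ be the distinct release times, so $K\le m$ and $\rho_K\le T$. Let $\nu_i$ be the value of $\nu$ at time $\rho_i$. Let $c_i$ be the smallest number of steps in which the agents inside at time $\rho_i$ can all arrive if no other agent starts. Then $c_1=0$.

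One continuation first brings these agents to their goals and then routes the remaining agents by a delayed copy of their optimal offline paths. Hence $\nu_i\le c_i+T$.

If $\rho_{i+1}\le\rho_i+\lfloor\varepsilon\nu_i\rfloor$, then nothing changes between the two release times, and $c_{i+1}=c_i$. Otherwise, $\rho_{i+1}-\rho_i>\varepsilon\nu_i$, and the current plan shows that $c_{i+1}\le\nu_i\le c_i+T$. It follows that $c_K\le(m-1)T$.

For $\varepsilon>0$, the second case also gives
$$c_{i+1}^2-c_i^2\;\le\;2Tc_{i+1}\;\le\;2T\nu_i\;\le\;\frac{2T}{\varepsilon}(\rho_{i+1}-\rho_i).$$
The left side is 0 in the first case. Summing over $i$ yields $c_K^2\le 2T^2/\varepsilon$. The final makespan is at most $\rho_K+(1+\varepsilon)(c_K+T)$, which proves the bound. ∎

## 5 Competitive Ratio Lower Bounds

We treat flowtime first and then give the longer construction for makespan.

### 5.1 Flowtime on a Line

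An agent with a short trip needs a gap in a stream of agents with long trips. Four such agents could share one gap, but optimal replanning opens a new gap for every two of them.

**Theorem 5.** *Every optimally-rational algorithm in PLAN-ALL for flowtime has competitive ratio $\Omega(m)$ with respect to flowtime, even on the line with five vertices.*

*Proof.* Number the vertices $0,\dots,4$. A *long* agent goes from 0 to 4. A *short* agent of *type* $x\in\{0,1,2,3\}$ goes from $x$ to $x+1$. Release 16 long agents at time 0. For $q=0,\dots,2Q-1$, release the following agents at time $t_q=3+12q$:

- if $q$ is even, 12 long agents and one short agent each of types 0 and 1;
- if $q$ is odd, 11 long agents and one short agent each of types 2 and 3.

Thus $m=27Q+16$.

*The offline plan.* No agent waits after it starts. The first 16 agents start at times $0,\dots,15$. For $0\le i<Q$, let $d=16+24i$ and consider the agents released at times $t_{2i}$ and $t_{2i+1}$. The short agent of type $x$ starts at time $d+x$, and the 23 long agents start at times $d+1,\dots,d+23$. This plan is collision-free, and each agent arrives within 40 steps of its release. Hence $\mathit{OPT}\le40m$.

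*The online plans.* Let $N_q$ be the number of long agents that are released by time $t_q$ and have not arrived by then. We prove three statements by induction on $q$:

1. All short agents released before $t_q$ have arrived by $t_q$.
2. In the plan executed just before $t_q$, long agents arrive at times $t_q+1$, $t_q+2$, and $t_q+3$.
3. $N_q\ge28+\lfloor q/2\rfloor$.

At most one long agent can arrive per step. The first plan thus has arrival times $4,\dots,19$, and the statements hold for $q=0$.

Assume that they hold for $q$. Write $N=N_q$ and $B=N(N+1)/2$, and measure time from $t_q$. An optimal continuation minimizes the sum $C$ of the arrival times of the $N$ long agents and the two new short agents.

By statement 2, long agents occupy vertices 1, 2, and 3 at time 0. A fourth one occupies vertex 0 or can start there. Let these four move without waiting. Let the other long agents start at times $2,3,\dots$, and let the short agent of type $x$ start at time $x+1$, again without waiting afterward. This continuation shows that the optimal value satisfies
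$$C\le B+(N-4)+9=B+N+5. \tag{1}$$

Now consider an optimal continuation. Call a time $t\ge1$ *idle* if no long agent arrives at time $t$. The $n$-th long arrival time is at least $n$ plus the number of idle times in $\{1,\dots,n\}$. For any finite set $S$ of idle times, the long arrival times therefore sum to at least $B+\sum_{t\in S}(N-t+1)$.

Let $s\le s'$ be the starting times of the two short agents. One of the times $s+1,\dots,s+4$ is idle, since otherwise four long agents would fill vertices $0,\dots,3$ at time $s$. Hence
$$C\ge B+(N-s-3)+(s+1)+(s'+1)=B+N+s'-1 .$$
By (1), $s'\le6$. Both short agents thus start by time 6. The same calculation with the actual arrival time of the second agent in place of $s'+1$ shows that it arrives by time 7. With the actual arrival time of the first agent in place of $s+1$, it shows that this agent arrives by time $7+s-s'\le7$.

Some time in $\{1,\dots,10\}$ is idle, because $s\le6$. If time 13, 14, or 15 were idle as well, then $C\ge B+N-1+(N-14)$, which contradicts (1) because $N\ge28$. This proves statements 1 and 2 for $q+1$. At most 11 long agents arrive at times $1,\dots,12$, which proves statement 3.

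The flowtime of the algorithm is at least $\sum_qN_q\ge Q^2=\Omega(m^2)$, whereas $\mathit{OPT}\le40m$. ∎

### 5.2 Makespan on a Corridor with One Bay

**Theorem 6.** *Let $\varepsilon\ge0$ and $\lambda=\min\{m,\varepsilon^{-1/2}\}\ge26$. There is an instance with $m$ agents, on a path with one additional leaf, on which every $\varepsilon$-optimally-rational algorithm in PLAN-ALL for makespan has makespan at least $\frac{\lambda}{137}\,\mathit{OPT}+m$.*

**The Instance:** Fix integers $J\ge2$, $\Delta\ge2$, and $k>2J\Delta$. The graph consists of a *corridor* with vertices $-9k,\dots,k$, from west to east, and a *bay* $b$ adjacent to vertex 0. We call $\{1,\dots,k\}$ the *arm* and $\{b,1,\dots,k\}$ the *yard*.

```
  e_1         e_2 ... e_J                 b       westbound
  -->         -->     -->                 |             <--
 (-9k)--...--(-8k)--...--(-7k)---...-----(0)--(1)--...--(k)
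```

*Figure 1: The instance for Theorem 6.*

There are $k$ *westbound* agents, each with start vertex $k$, goal $-9k$, and release time 0. There are $J$ *eastbound* agents $e_1,\dots,e_J$, each with goal $k$. Agent $e_j$ has release time $r_j=k+j\Delta$ and start vertex $s_j$, where
$$s_1=-9k,\qquad s_j=-8k+2j\Delta\quad(j\ge2).$$
Note that $r_j<3k/2$ and $s_j<-7k$. The earliest time at which $e_j$ can reach vertex 0 is $\tau_j=r_j-s_j$, so
$$\tau_1=10k+\Delta,\qquad \tau_j=9k-j\Delta\quad(j\ge2).$$
In particular, $\tau_j\le\tau_i-\Delta$ for all $i<j$. Finally, define
$$U_j=\tau_j+2k(j-1)+10k .$$

The idea is as follows. Each eastbound agent needs $2k$ steps to pass the westbound agents at the bay. The yard is too small for two eastbound agents to share this work. Each new agent can reach the bay slightly earlier than all previous ones, so an optimal plan admits it at once. After that, it cannot be taken out again. The algorithm thus pays about $2k$ per eastbound agent, although all of them could have waited outside and then traveled together.

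We will prove the following statement by induction on $j$.

> $(H_j)$ All westbound agents and $e_1,\dots,e_{j-1}$ start before time $r_j$.

Suppose that $(H_j)$ holds. Then all these agents are inside at time $r_j$, and no westbound agent has reached vertex $-k$. Each $e_i$ with $i<j$ is at a vertex no larger than $r_j-\tau_i<s_j$ and has not visited vertex 0.

**A Good Continuation:** We first bound the cost of the best continuation from above.

**Lemma 7.** *If $(H_j)$ holds, then some continuation at time $r_j$ has makespan $U_j$.*

*Proof.* The westbound agents on the corridor move east until they form a block at the east end. If one westbound agent is in the bay, it then moves to vertex 1. They thus fill the arm by time $r_j+2k+2$. No eastbound agent can reach vertex $-k$ by then.

Agent $e_j$ starts at time $r_j$. Let $f_1=e_j,f_2,\dots,f_j$ be the eastbound agents from east to west, at vertices $p_1>\dots>p_j$. Let $u_i=\tau_j+2k(i-1)$. At each time $t\in[r_j,u_i]$, place $f_i$ at vertex $\max\{p_i,\,t-u_i\}$. This vertex is $p_i$ at time $r_j$, because $r_j-u_1=s_j$ and $r_j-u_i<-9k$ for $i\ge2$. The vertices strictly decrease with $i$, and $f_i$ reaches vertex 0 at time $u_i$.

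Suppose that $i<j$ and that the westbound agents fill the arm at time $u_i$. Agent $f_i$ steps into the bay, while the westbound agents at $1,\dots,k-1$ begin to move $k$ steps west. At time $u_i+k$, they occupy $-k+1,\dots,-1$, agent $f_i$ has just stepped back to vertex 0, and $f_{i+1}$ is at $-k$. All these agents now move $k$ steps east. At time $u_{i+1}=u_i+2k$, agent $f_i$ arrives, the westbound agents fill the arm again, and $f_{i+1}$ is at vertex 0.

At time $u_j$, agent $f_j$ steps into the bay and all westbound agents head for their goal. The last of them arrives at time $u_j+10k=U_j$. Agent $f_j$ leaves the bay after they have passed and arrives at time $u_j+2k+1$. ∎

**The Cost of Passing:** Fix any collision-free plan. An agent is *marked* from the first time at which it is in the yard. Westbound agents are thus marked as soon as they start. The *gate time* $u(e)$ of an eastbound agent $e$ is the last time before it is marked. At that time, $e$ is at vertex 0.

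Let $e$ be an unmarked agent in the graph. Another agent is *east of* $e$ if it is in the yard or at a larger corridor vertex. Since $e$ stays on $\{-9k,\dots,0\}$ while it is unmarked, collision-freeness implies the following.

> (O) An agent that is east of $e$ remains so for as long as it is in the graph and $e$ is unmarked.

Eastbound agents $f_1,\dots,f_c$ with gate times $u_1<\dots<u_c$ form a *gate sequence* if two conditions hold at each time $u_i$. First, all $k$ westbound agents are in the yard. Second, if $i>1$, then $f_{i-1}$ is in the yard or has arrived.

**Lemma 8.** *In a gate sequence, $u_y\ge u_x+2k(y-x)-1$ for all $x\le y$, and the makespan of the plan is at least $u_c+10k$.*

*Proof.* Let $v_i$ be the arrival time of $f_i$, and let $w$ be its last time at vertex 0. Then $v_i\ge w+k$. Every westbound agent that is in the arm at time $w$ stays ahead of $f_i$ until $f_i$ is at vertex $k-1$ and about to arrive. Hence at most one westbound agent is in the arm at time $w$. There are two cases. For $i=1$, ignore the statements about $f_{i-1}$.

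*Agent $f_i$ is in the bay at time $u_i+1$.* The bay is then empty at time $u_i$, since its occupant would collide with $f_i$. The westbound agents thus fill the arm at time $u_i$, which implies $v_{i-1}\le u_i$. At least $k-1$ of them visit vertex 0 strictly between times $u_i$ and $w$. Hence $w\ge u_i+k$ and $v_i\ge u_i+2k$.

*Agent $f_i$ is at vertex 1 at time $u_i+1$.* No agent moves from the arm to vertex 0 in this step. At least $k-1$ westbound agents are in the arm at time $u_i$, so they fill $2,\dots,k$ at time $u_i+1$, and the remaining one is in the bay at time $u_i$. Agent $f_{i-1}$ is therefore in the arm at time $u_i$ or has arrived. There is no room for it in the arm one step later, so $v_{i-1}\le u_i+1$. At least $k-2\ge1$ of the westbound agents in the arm visit vertex 0 before time $w$. They can do so only after $f_i$ has returned to vertex 0, at time $u_i+2$ or later. Hence $w\ge u_i+k+1$ and $v_i\ge u_i+2k+1$.

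In both cases,
$$v_i\ge u_i+2k,\qquad v_i\ge v_{i-1}+2k,\qquad u_i\ge v_{i-1}-1 .$$
For $x<y$, we obtain
$$u_y\ge v_{y-1}-1\ge v_x+2k(y-1-x)-1\ge u_x+2k(y-x)-1.$$

Finally, all $k$ westbound agents visit vertex 0 at distinct times after $u_c$. The last of them needs $9k$ more steps. ∎

**Forced Entry:** We now show that every good continuation admits the new agent before the next one is released.

**Lemma 9.** *Suppose that $(H_j)$ holds. In every continuation at time $r_j$ with makespan $M\le U_j+\Delta-2$, agent $e_j$ starts before time $r_j+\Delta$, and $M\ge U_j-1$.*

*Proof.* Let $\theta$ be the first time at which a marked agent, say $z$, is at vertex $-7k$. This vertex has distance $7k+1$ from the yard, so $\theta>7k>r_j$. Call an eastbound agent $e$ *early* if $u(e)<\theta$, and *late* otherwise. All gate times are at least $\tau_j$.

Between times $r_j$ and $\theta$, all westbound agents are in the graph. During this period, every marked agent in the graph is also east of every unmarked one. This follows from (O), because unmarked agents start west of $-7k$ and agents become marked in the yard. We obtain three facts.

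**(a)** The early agents, ordered by gate time, form a gate sequence.

**(b)** If $e$ is early, then $\theta\ge u(e)+7k+1$. Indeed, if $z$ is marked at time $u(e)$, then it is in the yard at that time. Otherwise, it enters the yard between times $u(e)$ and $\theta$.

**(c)** If $e$ is late, then $u(e)\ge\theta+7k+1$, and hence $M\ge\theta+8k$. Indeed, at time $\theta$, agent $e$ is west of $z$ or has not started.

*Case 1: All $j$ eastbound agents are early.* Let $u$ be the smallest gate time. By (a) and Lemma 8,
$$M\ge u+2k(j-1)-1+10k=U_j-1+(u-\tau_j).$$
Hence $M\ge U_j-1$ and $u\le\tau_j+\Delta-1$. No agent $e_i$ with $i<j$ can reach vertex 0 that early, so $u=u(e_j)$. Agent $e_j$ therefore starts by time $u-|s_j|\le r_j+\Delta-1$, as claimed.

It remains to rule out late agents.

*Case 2: Some agent is late and $j\le2$.* We show that $M\ge21k-2$. This contradicts $M\le U_j+\Delta-2$, because $U_1=20k+\Delta$, $U_2=21k-2\Delta$, and $k>4\Delta$.

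If $e_1$ is early, then (b) and (c) give $M\ge\tau_1+15k>25k$. So let $e_1$ be late, which implies $u(e_1)>14k$. Since $e_1$ starts at the west end, every westbound agent in the graph is east of it from its starting time until time $u(e_1)$. If one of them is still in the graph at time $u(e_1)$, then it is in the yard, and $M>14k+9k$.

Otherwise, the last westbound agent arrives at a time $t\le u(e_1)$. The westbound agents have distinct starting times, so $t\ge11k-1$. At time $t-1$, the last one is at vertex $-9k+1$, so $e_1$ is at $-9k$ or has not started. Hence $M\ge t-1+10k\ge21k-2$.

*Case 3: Some agent is late and $j\ge3$.* We show that $M\ge U_j+k$, which is again a contradiction.

Let $f_1,\dots,f_{j-1}$ be the agents $e_1,\dots,e_{j-1}$ from east to west at time $r_j$. By (O), their gate times $u_1,\dots,u_{j-1}$ increase. Let $c=j-2$. We claim that $f_1,\dots,f_c$ is a gate sequence.

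Fix $i\le c$. Until time $u_i$, agent $f_{j-1}$ stays west of $f_i$, and the westbound agents stay east of $f_i$. The latter thus cannot reach vertex $-9k+1$ and cannot arrive. At time $u_i$, all of them are therefore in the yard. If $i>1$, then (O) also shows that $f_{i-1}$ is in the yard or has arrived. This proves the claim.

Let $a$ be the number of early agents among $f_1,\dots,f_c$. We apply Lemma 8 in each of three subcases.

- If $a=0$, then (c) gives $u_1>14k>\tau_j+5k$. Hence
$$M\ge\tau_j+5k+2k(j-3)+10k=U_j+k.$$
- If $a=c$, then (b) gives $\theta\ge u_c+7k+1\ge\tau_j+2k(j-3)+7k$. Since some eastbound agent is late, (c) gives
$$M\ge\tau_j+2k(j-3)+15k=U_j+k.$$
- If $0<a<c$, then (b) and (c) give $u_{a+1}\ge u_a+14k+2$. We use Lemma 8 from index 1 to $a$ and from index $a+1$ to $c$, and obtain
$$M\ge\tau_j+2k(j-4)+14k+10k=U_j+8k.$$

Only Case 1 can occur. ∎

*Proof of Theorem 6.* Choose
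$$J=\lfloor\lambda/13\rfloor,\qquad k=m-J,\qquad \Delta=\lfloor (k-1)/(2J)\rfloor .$$
Then $J\ge2$, $k\ge12J$, and $k>2J\Delta$. Moreover, $\Delta-1\ge k/(2J)-2\ge k/(3J)$, so $\Delta\ge2$.

The numbers $11k-1,U_1,\dots,U_J$ are all at most $21kJ$. Since $\varepsilon\le1/(169J^2)$, we have
$$21kJ\varepsilon<\frac{k}{3J}\le\Delta-1 .$$
Makespans are integers. Therefore, if $U$ is one of these numbers and some continuation has makespan at most $U$, then the algorithm chooses one with makespan at most $U+\Delta-2$.

At time 0, the westbound agents can start at times $0,\dots,k-1$ and finish at time $11k-1$. The algorithm thus plans to finish by time $11k+\Delta-3$. Each westbound agent needs $10k$ steps, so all of them start before $r_1=k+\Delta$. This proves $(H_1)$.

By Lemmas 7 and 9, $(H_j)$ implies $(H_{j+1})$ for $j<J$. For $j=J$, the same lemmas show that the final makespan is at least
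$$U_J-1=(2J+17)k-J\Delta-1\ge(2J+16)k .$$

An offline plan first routes the westbound agents, which finish at time $11k-1$. All eastbound agents then start together from their distinct start vertices and move east. Hence $\mathit{OPT}\le21k$. Since $J\ge\lambda/13-1$, we conclude that
$$(2J+16)k\;\ge\;\frac{2\lambda}{13}\,k+14k\;\ge\;\frac{\lambda}{137}\,\mathit{OPT}+m .\qquad∎$$

The term $m$ in Theorem 6 is unbounded, so the constant $\delta$ of Definition 1 cannot absorb the loss, even for fixed $\varepsilon$. For $\varepsilon\le1$, the ratio in Theorem 4 is at most $6\lambda$. For $\lambda<26$, a lower bound of $\lambda/137$ is trivial. We thus obtain two corollaries.

**Corollary 10.** *Every optimally-rational algorithm in PLAN-ALL for makespan has competitive ratio $\Theta(m)$ with respect to makespan. The lower bound holds even on paths with one additional leaf.*

**Corollary 11.** *For $0\le\varepsilon\le1$, the best competitive ratio with respect to makespan among the $\varepsilon$-optimally-rational algorithms in PLAN-ALL for makespan is $\Theta(\min\{m,\varepsilon^{-1/2}\})$, with constants independent of $m$ and $\varepsilon$.*

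### 5.3 Closing the Bay

The construction also shows that adding one vertex to a graph can slow optimal replanning down by a factor of $\Omega(m)$.

**Observation 12.** *Consider the instance of Theorem 6 for $\varepsilon=0$ and any optimally-rational algorithm in PLAN-ALL for makespan. Its makespan is $\Omega(m^2)$, but it is at most $22m$ if the bay is deleted.*

*Reason.* The first bound was shown above. Without the bay, $(H_1)$ holds for the same reason as before. At time $r_J$, every eastbound agent that is inside is west of all westbound agents. If there were two such agents, then no agent inside could ever arrive, because agents on a path keep their order. The previous plan is feasible, so there is at most one.

Now let all agents inside move west, where the eastbound one, if any, stops at $-9k$. After $10k$ steps, it moves east, and one step later all other eastbound agents start and move east. This continuation has makespan at most $r_J+20k+1\le22m$, and the algorithm chooses one that is no worse. ∎

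## 6 Conclusions

We showed that rerouting does not give optimal replanning a sublinear competitive ratio, for either flowtime or makespan. In the worst case, it is asymptotically no better than SEQUENCE. For makespan, the loss comes from admitting agents too eagerly, since an agent that has entered cannot be removed again. Requiring every plan to be within a factor $1+\varepsilon$ of optimal, for $0\le\varepsilon\le1$, makes the best achievable ratio $\Theta(\min\{m,\varepsilon^{-1/2}\})$.

Our lower bounds do not apply to algorithms that may choose arbitrary continuations. We leave two questions open: (1) whether such an algorithm can beat the makespan ratio of 2, and (2) on which classes of graphs optimal replanning has a constant makespan ratio.
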